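# Exact minimax risk in functional linear models with a stationary regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the slope in a functional linear model whose regressor is second order stationary but need not be periodic. Its spectral measure is arbitrary. The errors are Gaussian, the slope lies in a periodic Sobolev ellipsoid, the loss is a weaker Sobolev norm, and the upper bounds require a fourth moment condition on the regressor. We show that, up to constants which do not depend on the shape of the spectrum, the minimax risk is always given by Pinsker's formula for a circular model. The variance of each Fourier coefficient of the regressor only has to be replaced by a regularized partial variance. If the hardest one-dimensional subproblem is negligible, the formula also gives the exact asymptotic constant. Without stationarity it does not even give the order. The bounds are attained without knowledge of the covariance. Under a stronger negligibility condition, a completely data driven estimator attains the exact constant. We compute this constant for polynomially decaying spectra with a periodic modulation, which may have zeros, gaps or a singular part.

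*Keywords:* Pinsker's constant; stationary process; Christoffel function; orthogonal series estimation; derivatives estimation; minimax theory.

*AMS subject classifications:* Primary 62G05; secondary 62J05, 62C20, 47B35.

## 1 Introduction

Regression on a curve is a standard tool in chemometrics, medicine and econometrics (see Ramsay and Silverman (2005) for case studies). A scalar response $Y$ is related to a centered random function $X$ by
$$Y=\int_0^1\beta(t)X(t)\,dt+\sigma\varepsilon,\qquad\sigma>0,\tag{1.1}$$
and the slope $\beta$ is to be estimated from $n$ independent copies of $(Y,X)$. The slope solves the normal equation $\mathbb E[YX]=\Gamma\beta$, where $\Gamma$ is the covariance operator of $X$. Since $\Gamma$ is compact, the problem is ill-posed.

Johannes (2009) and Comte and Johannes (2009) treat the circular model, in which $X$ is stationary and $1$-periodic. The trigonometric basis $\{\varphi_j\}$ then diagonalizes $\Gamma$, with eigenvalues $\lambda_j=\operatorname{Var}\langle X,\varphi_j\rangle$. For an ellipsoid with weights $\gamma$ and a loss with weights $\omega$, the minimax rate is found by balancing
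$$\frac{\omega_m}{\gamma_m}\qquad\text{and}\qquad\frac1n\sum_{j\le m}\frac{\omega_j}{\lambda_j}.\tag{1.2}$$
The eigenvalues need not be ordered, and no form of decay is prescribed. Comte and Johannes (2009) select $m$ from the data, and end by asking what happens in noncircular models.

The known answers are of two kinds. Explicit rates are available when $\Gamma$ is tied to the smoothness class, through its eigenbasis (Hall and Horowitz (2007)), a simultaneous diagonalization with regular eigenvalues (Yuan and Cai (2010)), or a link condition (Cardot and Johannes (2010), Comte and Johannes (2012)). Meister (2011) obtains the exact constant of Pinsker (1980) for ellipsoids in the eigenbasis of $\Gamma$ and polynomially decaying eigenvalues. For arbitrary designs, Pathak, Wainwright and Xiao (2024) express the order of the minimax risk through an optimization problem over all prior covariance operators.

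In this paper we keep stationarity and drop periodicity, with no restriction on the spectrum. Then $\Gamma$ is a convolution restricted to an interval. In general it does not commute with the weights, and its eigenfunctions are unknown. Even qualitative questions about such operators lead to difficult problems on weighted exponential approximation (see Borichev and Sodin (2011)).

Our aim is to show that the circular theory nevertheless survives. For an ellipsoid of radius $\rho$, replace $n\lambda_j/\sigma^2$ by
$$\frac1{v_j}=\min\Big\{\frac n{\sigma^2}\operatorname{Var}\langle X,h\rangle+\frac1\rho\|h\|_\gamma^2\;:\;\langle h,\varphi_j\rangle=1\Big\}.\tag{1.3}$$
Without the penalty, the infimum of $\operatorname{Var}\langle X,h\rangle$ is the variance of $\langle X,\varphi_j\rangle$ that remains after linear regression on all other Fourier coefficients. Thus (1.3) is a regularized partial variance. Quantities of this type are known as Christoffel functions in analysis, and as the spectrum of Capon (1969) in signal processing.

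We work with Sobolev weights and Gaussian errors, and assume for the upper bounds that the linear functionals of $X$ have bounded kurtosis. We prove that Pinsker's formula with variances $v_j$ gives the order of the minimax risk for every stationary covariance and every $n$. It gives the exact constant when no single direction carries a fixed share of the risk.

The main step is the lower bound. It rests on the fact that the Fourier transform of a function on $[0,1]$ can be divided by $z-z_0$ at any of its zeros $z_0$ without enlarging the support. This property is basic to the theory of de Branges (1968). It implies that a rational filter acts as it does on the circle, except on finitely many directions. The resulting concentration of reproducing kernels is a weighted analogue of the Nevai condition for orthogonal polynomials (Breuer, Last and Simon (2010), Breuer and Duits (2014)). We use it to build a least favorable prior. As in Belitser and Levit (1995), the Bayes risk is then bounded by the van Trees inequality.

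Section 2 contains the lower bound and examples. In Section 3 we attain the bound with an estimator that knows the ellipsoid and the noise level, but nothing about the law of $X$. In Section 4 we remove the remaining prior knowledge, under an additional assumption. The proofs are in the Appendix.

## 2 Background to the methodology

### 2.1 Notations and basic assumptions

**Stationary functional linear model.** Throughout, $\varepsilon$ is standard normal and independent of $X$. The regressor is a centered random element of $L^2[0,1]$ with
$$\operatorname{Cov}(X(t),X(t'))=\int e^{i(t-t')x}\mu(dx),$$
where $\mu$ is any finite symmetric measure on $\mathbb R$. We let $V>0$ be an upper bound for $\mu(\mathbb R)=\mathbb E\|X\|^2$. With $\hat h(z):=\int_0^1h(t)e^{-izt}dt$ we have $\langle\Gamma h,h\rangle=\int|\hat h|^2d\mu$. The operator $\Gamma$ need not be injective.

**Moment assumption.** For $\eta\ge1$ we write $X\in\mathcal X_\eta$ if
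$$\mathbb E\langle X,h\rangle^4\le\eta\,\langle\Gamma h,h\rangle^2\qquad\text{for all }h\in L^2[0,1].$$
Gaussian regressors belong to $\mathcal X_3$. This assumption is used only for upper bounds.

**Regularity conditions.** Let $\varphi_1=1$, $\varphi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\varphi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$. The frequency of $\varphi_j$ is $\xi_j:=2\pi\lfloor j/2\rfloor$. Write $[h]_j:=\langle h,\varphi_j\rangle$ and $\|h\|_w^2:=\sum_jw_j[h]_j^2$ for a weight sequence $w$. We fix $s\in\mathbb R$, $p>\max(s,0)$ and $\rho>0$, and put
$$\omega_j:=(1+\xi_j^2)^s,\qquad\gamma_j:=(1+\xi_j^2)^p,\qquad\alpha:=p-s,\qquad b_j:=\Big(\frac{\gamma_j}{\rho\,\omega_j}\Big)^{1/2}.$$
Positive integers $s$ correspond to the estimation of derivatives. Let $\mathcal F_\gamma:=\{h:\|h\|_\gamma<\infty\}$ and $\mathcal F_\gamma^\rho:=\{h:\|h\|_\gamma^2\le\rho\}$. The minimax risk is
$$R_n:=\inf_{\breve\beta}\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\breve\beta-\beta\|_\omega^2,$$
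where $\breve\beta$ may depend on the law of $X$.

### 2.2 Minimax optimal estimation

On $\mathcal F_\gamma$ consider the Hilbert norm
$$|h|_n^2:=\frac n{\sigma^2}\langle\Gamma h,h\rangle+\frac1\rho\|h\|_\gamma^2,$$
and define
$$v_j:=\sup_{|h|_n\le1}[h]_j^2,\qquad\Delta_n:=\sup_{|h|_n\le1}\|h\|_\omega^2,\qquad P_n:=\inf_{\kappa>0}\Big\{\kappa^2+\sum_{j\ge1}\omega_jv_j(1-\kappa b_j)_+^2\Big\}.\tag{2.1}$$
The numbers $v_j$ are those of (1.3). The quantity $P_n$ is Pinsker's linear minimax risk for independent observations of the $[\beta]_j$ with variances $v_j$. The quantity $\Delta_n$ measures the hardest one-dimensional subproblem. We have
$$\big(nV/\sigma^2+1/\rho\big)^{-1}\le\Delta_n\le2P_n\le2\rho.\tag{2.2}$$
For the outer inequalities take $h=\varphi_1$ and $\kappa=\sqrt\rho$. For the middle one, note that $1\le\kappa b_j+(1-\kappa b_j)_+$. Hence $|h|_n\le1$ implies $\|h\|_\omega\le\kappa+(\sum_j\omega_jv_j(1-\kappa b_j)_+^2)^{1/2}$.

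**Theorem 2.1.** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$ and $p-s$, such that for every stationary regressor as in Section 2.1 and all $n\ge1$*
$$R_n\ge\max\big\{(1-\delta)P_n-C\Delta_n,\ \Delta_n/15\big\}.$$
*In particular $R_n\ge cP_n$, where $c>0$ depends only on $p-s$.*

The matching upper bound is Theorem 3.1.

**Remark 2.1.** Up to numerical constants,
$$P_n\asymp\min_{m\ge0}\max\Big\{\rho\,\frac{\omega_{m+1}}{\gamma_{m+1}},\ \sum_{j\le m}\omega_jv_j\Big\}.$$
Indeed, given $m$ take $\kappa=1/b_{m+1}$, and given $\kappa$ take $m=\#\{j:\kappa b_j\le1/2\}$. So the rate is given by (1.2) with $\sigma^2/(nv_j)$ in place of $\lambda_j$. □

**Remark 2.2.** Theorem 2.1 is false without stationarity. Let $s=0$, $\rho=1$, $M\ge1$ and $\theta^2=1/(M\gamma_M)$. Choose $J\ge M$ with $1/\gamma_J\le\theta^2$. With independent standard normal $Z_j$ put
$$X=\sum_{j\le M}Z_j\big(\varphi_j-\theta\gamma_{J+j}^{1/2}\varphi_{J+j}\big)+\sum_{M<j\le J}Z_j\varphi_j.$$
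For $j\le M$ the function $\theta\varphi_j+\gamma_{J+j}^{-1/2}\varphi_{J+j}$ is orthogonal to $X$. Therefore $v_j\ge\theta^2/2$ and $P_n\ge M\theta^2/8$. Now let $\hat c_j$ be the least squares coefficients of $Y$ on $Z_1,\dots,Z_J$. The estimator $\sum_{j\le J}\hat c_j\varphi_j$ has maximal risk at most $\theta^2+1/\gamma_J+O(1/n)$. Hence $\liminf_nP_n/R_n\ge M/16$, and $M$ is arbitrary. □

### 2.3 Example of rates

**Case [C] Circular.** If $\mu$ is carried by $2\pi\mathbb Z$, then $v_j=(n\lambda_j/\sigma^2+\gamma_j/\rho)^{-1}$ and $\Delta_n=\max_j\omega_jv_j$.

**Case [M] Modulated polynomial.** Let $\mu(dx)=w(x)\mu_0(dx)$. The function $w$ is even, positive and bounded away from zero on compact sets. It satisfies $w(x)\sim|x|^{-2a}$ at infinity, with $a>1/2$ and $A:=2s+2a+1>0$. The measure $\mu_0$ is symmetric, locally finite and $2\pi/L$-periodic. Let $C_k$ be the $k\times k$ Toeplitz matrix with entries
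$$c_l:=L\int_{[0,2\pi/L)}e^{ilLx}\mu_0(dx).$$
Write $1/L=N+\theta$ with $N$ an integer and $0\le\theta<1$. We suppose that $C_{N+1}$ is nonsingular, which means that the support of $\mu_0$ has at least $N+1$ points per period. With $\operatorname{tr}C_0^{-1}:=0$, put
$$\tau:=L\big\{(1-\theta)\operatorname{tr}C_N^{-1}+\theta\operatorname{tr}C_{N+1}^{-1}\big\}.$$

**Case [S] Supersmooth.** The measure $\mu$ dominates a positive multiple of Lebesgue measure on some interval, and $\int\exp(|x|^r)\mu(dx)<\infty$ for some $r>1$.

**Proposition 2.2.** *In case* [M] *we have $\Delta_n=o(P_n)$ and*
$$P_n\sim\rho\,\frac{A+2\alpha}{A}\Big(\frac{\alpha\,\sigma^2\,\tau}{\pi\rho\,(A+\alpha)(A+2\alpha)\,n}\Big)^{2(p-s)/(2p+2a+1)}.\tag{2.3}$$
*In case* [S] *we have $P_n\asymp(\log\log n/\log n)^{2(p-s)}$.*

**Remark 2.3.** Matérn covariances belong to case [M], with $\mu_0$ a multiple of Lebesgue measure. Another example is the increment $X(t)=W(t+L)-W(t)$ of a Brownian motion. Its spectral density is $(1-\cos Lx)/(\pi x^2)$, so that $a=1$, $c_0=2$, $c_{\pm1}=-1$ and
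$$\tau=L\{N(N+2)+\theta(2N+3)\}/6.$$
On the circle, the zeros of this density make even the rate depend on Diophantine properties of $L$ (Johnstone and Raimondo (2004)). Here they affect only the constant. Belomestny and Goldenshluger (2021) find a related insensitivity of the rate in density deconvolution.

Case [S] contains the covariance $\exp(-t^2)$ and regressors with a continuous band-limited spectral density. The factor $\log\log n$ is familiar from Widom (1964) and Meister (2007). □

## 3 A shrinkage approach: known smoothness

In this section $p$, $\rho$ and $\sigma$ are known, while the law of $X$ is unknown.

### 3.1 Definition of the estimator

For an integer $t\ge1$ let
$$\tilde\beta_t:=\mathop{\rm argmin}_{h\in\mathcal F_\gamma}\Big\{\frac1{\sigma^2}\sum_{i=1}^n(Y_i-\langle X_i,h\rangle)^2+\frac t\rho\|h\|_\gamma^2\Big\},\qquad|h|_{n,t}^2:=\frac1{\sigma^2}\sum_{i=1}^n\langle X_i,h\rangle^2+\frac t\rho\|h\|_\gamma^2.$$
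Define $\hat v_j(t)$ and $\hat\Delta(t)$ as in (2.1), with $|\cdot|_{n,t}$ in place of $|\cdot|_n$, and put
$$U(t,\kappa):=\Big(\kappa+\sqrt{t\hat\Delta(t)}\Big)^2+\sum_j\omega_j\hat v_j(t)(1-\kappa b_j)_+^2.$$
Enumerate the pairs $(t,\kappa)$ with $\kappa>0$ rational. Let $(\hat t,\hat\kappa)$ be the first pair at which $U$ is within $1/n$ of its infimum. The estimator is
$$\hat\beta:=\sum_j(1-\hat\kappa b_j)_+[\tilde\beta_{\hat t}]_j\,\varphi_j.\tag{3.1}$$

### 3.2 An upper bound

**Theorem 3.1.** *Let $X\in\mathcal X_\eta$. For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta,\eta,V,\rho$ and $\sigma$, such that for all $n\ge1$*
$$\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\hat\beta-\beta\|_\omega^2\le(1+\delta)P_n+C\Delta_n.$$

Theorems 2.1 and 3.1, together with (2.2), give our main result.

**Corollary 3.2.** *Let $X\in\mathcal X_\eta$ be stationary, with an arbitrary spectral measure.*

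(i) *For all $n\ge1$ we have $cP_n\le R_n\le CP_n$. Here $c>0$ depends only on $p-s$, and $C$ only on $\eta,V,\rho$ and $\sigma$.*

(ii) *If $\Delta_n=o(P_n)$, then $R_n\sim P_n$. In particular, $R_n$ satisfies (2.3) in case* [M].

*The estimator* (3.1) *attains the upper bound in both statements.*

## 4 A shrinkage approach: unknown smoothness

We now construct an estimator that depends only on the data and on the loss. Put
$$\Delta_n^\circ(m):=\sup\Big\{\sum_{j:\,\xi_j\le m}\omega_j[h]_j^2\;:\;n\langle\Gamma h,h\rangle+\|h\|^2\le1\Big\}.$$

**Assumption 4.1.** *There are numbers $m_n\in[1,n]$ such that*
$$m_n^{-2\alpha}=o(P_n)\qquad\text{and}\qquad(\log n)^5\Delta_n^\circ(4m_n)=O(m_n^{-2\alpha}).$$

This assumption implies $\Delta_n=o(P_n)$, because $\Delta_n\le\max(\sigma^2,\rho)\Delta_n^\circ(m)+\rho m^{-2\alpha}$ for all $m\ge1$.

### 4.1 Definition of the estimator

We apply a penalized blockwise Stein rule, in the manner of Cavalier and Tsybakov (2002), to a lightly regularized least squares estimator. Let $n\ge3$, $\ell:=\log n$ and
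$$\hat\Gamma:=\frac1n\sum_{i=1}^n\langle X_i,\cdot\rangle X_i,\qquad\hat H:=(n\hat\Gamma+\ell\,\mathrm{Id})^{-1},\qquad\tilde\beta:=\hat H\sum_{i=1}^nY_iX_i.$$
Let $\Xi$ be the orthogonal projection of $\mathbb R^n$ onto the span of eigenvectors for the $\lceil n/2\rceil$ smallest eigenvalues of the matrix $(\langle X_i,X_k\rangle)_{i,k}$. We estimate the noise level by
$$\hat\sigma^2:=|\Xi(Y_1,\dots,Y_n)|^2/\lceil n/2\rceil.$$
The blocks are the nonempty sets
$$I=\{j:e^{k/\ell}\le(1+\xi_j^2)^{1/2}<e^{(k+1)/\ell}\},\qquad k=0,\dots,\lfloor\ell^2\rfloor.$$
Write $h_I:=\sum_{j\in I}[h]_j\varphi_j$, and define
$$s_I^2:=\sum_{i=1}^n\|(\hat HX_i)_I\|_\omega^2,\qquad D_I:=\sup\{\|h_I\|_\omega^2:\langle\hat H^{-1}h,h\rangle\le1\}.$$
With the thresholds $\zeta_I:=\hat\sigma\{(1+1/\ell)s_I+\ell\sqrt{D_I}\}$, the estimator is
$$\hat\beta^\circ:=\sum_I\Big(1-\frac{\zeta_I^2}{\|\tilde\beta_I\|_\omega^2}\Big)_+\tilde\beta_I.\tag{4.1}$$
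It uses none of $\mu,\eta,\sigma,p$ and $\rho$.

### 4.2 An upper bound

**Theorem 4.1.** *Let $X\in\mathcal X_\eta$ be stationary and let Assumption 4.1 hold. Then, as $n\to\infty$,*
$$\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\hat\beta^\circ-\beta\|_\omega^2\sim R_n\sim P_n.$$

**Corollary 4.2.** *Assumption 4.1 holds in case* [M]. *If in addition $X\in\mathcal X_\eta$, the estimator* (4.1) *attains the exact minimax risk* (2.3) *for every $p>\max(s,0)$, $\rho>0$ and $\sigma>0$.*

**Conclusion.** In the setting of Section 2.1, the minimax theory of the circular model depends on stationarity but not on periodicity. Once variances are replaced by regularized partial variances, the order of the risk is the circular one for every spectral measure. So is the constant, provided that $\Delta_n=o(P_n)$. We have not determined the constant when $\Delta_n$ and $P_n$ have the same order, nor treated adaptation to the smoothness outside Assumption 4.1. Exponential weights $\gamma$ are not covered either.

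## A Appendix

### A.1 Proof of Theorem 2.1

We first fix some notation. Let $\mathcal H$ be the real Hilbert space $(\mathcal F_\gamma,|\cdot|_n)$. Its inner product is
$$(h,g)_n=\int\hat h\,\overline{\hat g}\,d\nu,\qquad\nu:=\frac n{\sigma^2}\mu+\frac1\rho\sum_{k\in\mathbb Z}(1+4\pi^2k^2)^p\,\mathrm{Dirac}_{2\pi k}.$$
Let $K_j\in\mathcal H$ be defined by $(h,K_j)_n=[h]_j$ for all $h$. Then $|K_j|_n^2=v_j$. With $\|h\|_*:=\|h\|_\gamma/\sqrt\rho$ we have
$$\|h\|_*\le|h|_n,\qquad\|h\|_\omega\le\sqrt{\Delta_n}\,|h|_n.\tag{A.1}$$
For a bounded, even, continuous real function $f$ define operators on $\mathcal H$ by
$$(T_fh,g)_n:=\int f\,\hat h\,\overline{\hat g}\,d\nu,\qquad M_fh:=\sum_jf(\xi_j)[h]_j\varphi_j.$$
The operator $T_f$ is self-adjoint, with norm at most $\|f\|_\infty$. For an operator $S$ and an orthonormal basis $(h_i)$ of $\mathcal H$, we use the Hilbert–Schmidt norms
$$N_*(S)^2:=\sum_i\|Sh_i\|_*^2,\qquad N_\omega(S)^2:=\sum_i\|Sh_i\|_\omega^2.$$
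Lemmas A.1 and A.2, used below, are proved at the end of this subsection.

*Step 1: the two-point bound.* Let $|h|_n=1$. Then $\pm h\in\mathcal F_\gamma^\rho$, and the Kullback–Leibler divergence between the corresponding laws $\mathbb P_\pm$ of the sample is at most $2$. By the parallelogram law and the Bretagnolle–Huber inequality,
$$R_n\ge\|h\|_\omega^2\int\min(d\mathbb P_+,d\mathbb P_-)\ge\tfrac12e^{-2}\|h\|_\omega^2.$$
Hence $R_n\ge\Delta_n/15$.

It remains to prove $R_n\ge(1-O(\delta))P_n-C\Delta_n$ for $\delta<1/8$. From now on $C$ depends only on $\delta$ and $\alpha$. We may assume $\Delta_n\le\delta^5P_n$, since otherwise the claim holds with $C=\delta^{-5}$.

*Step 2: the filter.* Let $Q(t):=((1-t)/t)^{1/2}$ on $[\delta,1-\delta]$. Extend $Q$ continuously so that it is constant on $[0,\delta]$, affine on $[1-\delta,1]$ and zero on $[1,\infty)$. Then $tQ(t)^2\le(1-t)_+$ for all $t\ge0$. Moreover
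$$\frac{t^2Q(t)^2}{(1-\delta)^2}+\Big(1-\frac t{1-\delta}\Big)_+^2\le\frac1{(1-\delta)^3}\,\frac{Q(t)^2}{1+Q(t)^2}.\tag{A.2}$$
Indeed, for $t\le1-\delta$ the left side is at most $(1-t)/(1-\delta)^2$, while
$$Q^2/(1+Q^2)=1-\max(t,\delta)\ge(1-\delta)(1-t).$$
For $1-\delta<t<1$ the second term on the left vanishes, and $t^2(1+Q^2)\le1$. For $t\ge1$ both sides vanish.

The function $G(\kappa):=\sum_j\omega_jv_jb_j^2Q(\kappa b_j)^2$ is continuous on $(0,\infty)$ and vanishes for $\kappa\ge\sqrt\rho$. Let $\kappa$ be the smallest number with $\kappa\ge\sqrt{\delta P_n}$ and $G(\kappa)\le1$. One of these two inequalities is an equality, so that
$$\kappa^2\le\kappa^2G(\kappa)+\delta P_n.$$
Insert $\kappa/(1-\delta)$ in the definition of $P_n$, and apply this bound and (A.2) with $t=\kappa b_j$. We obtain
$$\sum_j\omega_jv_j\frac{Q(\kappa b_j)^2}{1+Q(\kappa b_j)^2}\ge\big((1-\delta)^3-\delta\big)P_n\ge(1-4\delta)P_n.$$
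Define
$$q(x):=(1-4\delta)\,Q\big(\kappa\rho^{-1/2}(1+x^2)^{\alpha/2}\big),\qquad q_j:=q(\xi_j)=(1-4\delta)Q(\kappa b_j).$$
Then
$$\sum_j\omega_jv_j\frac{q_j^2}{1+q_j^2}\ge(1-4\delta)^3P_n.\tag{A.3}$$
We have $\sum_i[h_i]_j^2=v_j$, $G(\kappa)\le1$ and $b_jq_j\le1/\kappa$. Therefore
$$N_*(M_q)\le1-4\delta,\qquad\|M_qh\|_*\le\kappa^{-1}\|h\|_\omega\le\delta^2|h|_n.\tag{A.4}$$

*Step 3: approximate eigenvectors.* Let $E:=T_q-M_q$. By Lemma A.2 there is an orthogonal projection $\Pi$ of $\mathcal H$ such that
$$\operatorname{rank}(\mathrm{Id}-\Pi)\le C,\qquad N_*(E\Pi)\le\delta^2,\qquad N_\omega(E)^2\le C\Delta_n.\tag{A.5}$$
Put $S:=T_q\Pi=M_q\Pi+E\Pi$. By (A.4) and (A.5),
$$N_*(S)\le1-3\delta,\qquad\|Sh\|_*\le2\delta^2|h|_n.\tag{A.6}$$
Since $T_q$ is self-adjoint, $(h,T_qK_j-q_jK_j)_n=[Eh]_j$ for all $h$. Summing over an orthonormal basis gives
$$\sum_j\omega_j|T_qK_j-q_jK_j|_n^2=N_\omega(E)^2\le C\Delta_n.$$
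In the same way, using (A.1),
$$\sum_j\omega_j|K_j-\Pi K_j|_n^2=N_\omega(\mathrm{Id}-\Pi)^2\le C\Delta_n.$$
Let $x_j:=|SK_j-q_jK_j|_n/\sqrt{v_j}$. As $\|q\|_\infty\le C$, the last two displays yield
$$\sum_j\omega_jv_jx_j^2\le C\Delta_n.\tag{A.7}$$
By the definition of $x_j$,
$$[SK_j]_j=(SK_j,K_j)_n\ge v_j(q_j-x_j),\qquad|SK_j|_n^2\le v_j(q_j+x_j)^2.\tag{A.8}$$

*Step 4: the prior.* Let $\mathcal Z\subset\mathcal H$ be the finite-dimensional span of $\{K_j:q_j>0\}$, and let $\phi$ be the standard Gaussian density on $\mathcal Z$. By (A.6), the map $z\mapsto\|Sz\|_*$ is $2\delta^2$-Lipschitz and has $\phi$-mean at most $1-3\delta$. By the Gaussian Poincaré inequality its variance is at most $4\delta^4$. So it exceeds $1-\delta$ with probability at most $\delta^2$.

The function $\chi(z):=\min\{1,(1-\|Sz\|_*)_+/\delta\}$ is therefore $2\delta$-Lipschitz, with $\int\chi^2\phi\ge1-\delta^2$. Draw $z$ from the density $\pi:=\chi^2\phi/\int\chi^2\phi$, and set $\beta:=Sz$. Then $\beta\in\mathcal F_\gamma^\rho$ almost surely. The Fisher information of $\pi$ in a direction $h\in\mathcal Z$ is
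$$\mathcal I(h)=\frac{\int\big(2\partial_h\chi-\chi\,(z,h)_n\big)^2\phi}{\int\chi^2\phi}\le\Lambda|h|_n^2,\qquad\Lambda:=\frac{(1+4\delta)^2}{1-\delta^2}.$$

*Step 5: the Bayes risk.* The Fisher information of the sample in the direction $h$ is $n\sigma^{-2}\langle\Gamma Sh,Sh\rangle\le|Sh|_n^2$. Let $\breve\beta$ be any estimator and $L_z$ the likelihood. Integration by parts in $z$ gives
$$\mathbb E\big[([\breve\beta]_j-[Sz]_j)\,\partial_h\log(\pi L_z)\big]=[Sh]_j.$$
There is no boundary term, because $\pi$ has Gaussian decay. The Cauchy–Schwarz inequality now yields the van Trees inequality (Gill and Levit (1995)):
$$\mathbb E([\breve\beta]_j-[\beta]_j)^2\ge\frac{[Sh]_j^2}{\mathcal I(h)+|Sh|_n^2}.$$
Take $h=K_j$ if $q_j>0$. By (A.8),
$$\Big(\frac\Lambda{v_j}\,\mathbb E([\breve\beta]_j-[\beta]_j)^2\Big)^{1/2}\ge\frac{q_j-x_j}{\sqrt{1+(q_j+x_j)^2}}\ge\frac{q_j}{\sqrt{1+q_j^2}}-2x_j.$$
The resulting bound is trivially true if $q_j=0$. Minkowski's inequality with the weights $\omega_jv_j$, together with (A.3) and (A.7), gives
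$$\sqrt{\Lambda R_n}\ge(1-4\delta)^{3/2}\sqrt{P_n}-C\sqrt{\Delta_n}.$$
Hence $R_n\ge(1-O(\delta))P_n-C\Delta_n$. Finally, the two bounds of the theorem with $\delta=1/2$ imply $P_n/2\le(1+15C)R_n$. □

**Technical assertions.**

**Lemma A.1.** *Let $r$ be an even real rational function that is bounded on $\mathbb R$, and let $h\in L^2[0,1]$. Suppose that $\hat h$ vanishes at each pole of $r$, at least to the order of the pole. Then $\widehat{M_rh}=r\hat h$.*

*Proof.* Suppose $\hat h(z_0)=0$. The function $g(t):=ie^{iz_0t}\int_0^th(u)e^{-iz_0u}du$ vanishes at $0$ and $1$, and satisfies $g'=iz_0g+ih$. Thus $\hat g(z)=\hat h(z)/(z-z_0)$. By iteration and partial fractions, $r\hat h$ is the transform of a function in $L^2[0,1]$. Its values on $2\pi\mathbb Z$ identify this function as $M_rh$. □

**Lemma A.2.** *For the filter $q$ of Step 2 there is an orthogonal projection $\Pi$ satisfying* (A.5), *with $C$ depending only on $\delta$ and $\alpha$.*

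*Proof.* Put $m:=(\sqrt\rho/\kappa)^{1/\alpha}$ and $u:=1/(1+x^2/m^2)$. Then
$$q(x)=(1-4\delta)Q(y^{\alpha/2}),\qquad y=m^{-2}+1/u-1.$$
The map $y\mapsto Q(y^{\alpha/2})$ is Lipschitz and vanishes for $y\ge1$. Also $y\ge1$ if $u\le1/2$, and $|dy/du|\le4$ if $u\ge1/2$. So $q$ is a $C$-Lipschitz function of $u\in[0,1]$, whatever the value of $m$. By Jackson's theorem, for each $k\ge0$ there is a polynomial $r_k$ in $u$ of degree at most $k$ with
$$\|q-r_k\|_\infty\le C/(k+1).$$
As a function of $x$, $r_k$ has poles only at $\pm im$, of order at most $k$.

Let $\mathcal H_k$ consist of those $h\in\mathcal H$ with $\int_0^1h(t)t^le^{\pm mt}dt=0$ for $0\le l<k$. These closed subspaces decrease, $\mathcal H_0=\mathcal H$, and $\dim(\mathcal H_k\ominus\mathcal H_{k+1})\le2$. For $h\in\mathcal H_k$, Lemma A.1 gives $T_{r_k}h=M_{r_k}h$. Hence $Eh=T_{q-r_k}h-M_{q-r_k}h$, and (A.1) implies
$$\|Eh\|_*\le\frac C{k+1}|h|_n,\qquad\|Eh\|_\omega\le\frac{C\sqrt{\Delta_n}}{k+1}|h|_n,\qquad h\in\mathcal H_k.$$
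In particular $E$ vanishes on $\bigcap_k\mathcal H_k$.

Let $\Pi_d$ be the projection onto $\mathcal H_d$. In an orthonormal basis adapted to the spaces $\mathcal H_k$ we find
$$N_\omega(E)^2\le C\Delta_n\sum_{k\ge0}(k+1)^{-2},\qquad N_*(E\Pi_d)^2\le C\sum_{k\ge d}(k+1)^{-2}.$$
It remains to take $\Pi=\Pi_d$ with $d=d(\delta,\alpha)$ large enough. □

### A.2 Proof of Proposition 2.2

**Case [M].** In this proof functions may be complex valued. For $\xi=2\pi k$ with $k\ge1$ we have $\hat h(\xi)=([h]_{2k}-i[h]_{2k+1})/\sqrt2$. Therefore
$$\bar v(\xi):=\tfrac12(v_{2k}+v_{2k+1})=\sup_{h\ne0}|\hat h(\xi)|^2/|h|_n^2.$$

*The periodic measure.* Let $1\le T<(N+1)L$, and let $f\in L^2[0,T]$ have Fourier transform $\hat f$. For $0\le t<L$ let $f_t$ be the vector $(f(t+lL))_l$ and $N(t)$ its length. This length is $N+1$ on a set of measure $T-NL$, and $N$ elsewhere. Parseval's identity gives
$$\sum_{k\in\mathbb Z}|\hat f(x+2\pi k/L)|^2=L\int_0^L\Big|\sum_lf(t+lL)e^{-ilLx}\Big|^2dt.$$
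Integrating over one period, we get $\int|\hat f|^2d\mu_0=\int_0^Lf_t^*C_{N(t)}f_t\,dt$. With the vector $e:=(e^{ilL\xi})_l$, the Cauchy–Schwarz inequality yields
$$\Psi_T(\xi):=\sup_{f\ne0}\frac{|\hat f(\xi)|^2}{\int|\hat f|^2d\mu_0}=\int_0^Le^*C_{N(t)}^{-1}e\,dt.$$
The function $\Psi_T$ is bounded away from $0$ and $\infty$, and $\Psi_T\to\Psi_1$ uniformly as $T\downarrow1$. Moreover $\Psi_1$ is a trigonometric polynomial with constant term $\tau$. Its other terms are multiples of $e^{ilL\xi}$ with $0<|l|L<1$. Hence the partial sums of $\Psi_1(2\pi k)-\tau$ are bounded.

*Upper bound for $\bar v$.* Fix $T>1$ as above and a smooth probability density $\psi$ with compact support in $(0,T-1)$. For $h\in L^2[0,1]$, the function $\hat\psi(x-\xi)\hat h(x)$ is the transform of a function on $[0,T]$. Thus
$$|\hat h(\xi)|^2\le\Psi_T(\xi)\int\frac{|\hat\psi(x-\xi)|^2}{w(x)}\,|\hat h(x)|^2\mu(dx).\tag{A.9}$$
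Here $|\hat\psi|\le1$, $\hat\psi$ decays faster than any power, and $1/w(x)\le C(1+x^2)^a$. So the supremum of the fraction over $x$ is at most $(1+o(1))\xi^{2a}$ as $\xi\to\infty$. This gives
$$\bar v(\xi)\le(1+o(1))\,\sigma^2n^{-1}\xi^{2a}\Psi_T(\xi).$$
Dividing (A.9) by $(1+\xi^2)^a$ and summing over $\xi\in2\pi\mathbb Z$, we also obtain
$$\sum_j(1+\xi_j^2)^{-a}|[h]_j|^2\le C\langle\Gamma h,h\rangle.\tag{A.10}$$

*Lower bound for $\bar v$.* The supremum $\Psi_1(\xi)$ is attained at $f_t=e^{i\xi t}C_{N(t)}^{-1}e$. This function has the form $e^{i\xi t}g_\xi(t)$, where $g_\xi$ is a step function depending continuously on $e^{iL\xi}$. The functions $g_\xi$ form a compact subset of $L^2[0,1]\setminus\{0\}$. They can therefore be approximated to any accuracy by finitely many $g\in C_c^\infty(0,1)$. For such a $g$ and $h(t)=e^{i\xi t}g(t)$, as $\xi\to\infty$,
$$\int|\hat h|^2d\mu=\xi^{-2a}\Big(\int|\hat h|^2d\mu_0+o(1)\Big),\qquad\|h\|_\gamma^2=O(\xi^{2p}).$$
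We use these $h$ as test functions, and let $T\downarrow1$ in the upper bound. It follows that
$$\bar v(\xi)\sim\frac{\sigma^2}n\,\xi^{2a}\Psi_1(\xi)\qquad\text{whenever }\xi\to\infty\text{ and }\xi^{2p+2a}/n\to0.\tag{A.11}$$

*Evaluation of $P_n$.* Let $\kappa=\sqrt\rho\,m^{-\alpha}$, where $m=u\,n^{1/(A+2\alpha)}$ and $u>0$ is fixed. Note that $A+2\alpha=2p+2a+1$. By (A.10), the frequencies below $\log n$ make a negligible contribution to the sum in (2.1). To the other frequencies (A.11) applies, and summation by parts replaces $\Psi_1$ by $\tau$. The expression minimized in (2.1) is thus asymptotic to
$$\rho m^{-2\alpha}+\frac{\sigma^2\tau}{\pi n}\int_0^mx^{A-1}\big(1-(x/m)^\alpha\big)^2dx=\rho m^{-2\alpha}+\frac{2\alpha^2\sigma^2\tau\,m^A}{\pi nA(A+\alpha)(A+2\alpha)}.$$
Both terms in (2.1) are monotone in $m$, so we may pass to the infimum. Minimizing the right side gives (2.3). Finally, (A.10) implies $\Delta_n=O(n^{-1}+n^{-\alpha/(p+a)})=o(P_n)$.

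**Case [S].** Let $J$ be a bounded interval on which $\mu$ dominates a multiple of Lebesgue measure, and let $|h|_n\le1$. Let $g_k$ be the Taylor polynomial of $\hat h$ at $0$ of degree $k-1$. Then $|\hat h(x)-g_k(x)|\le\|h\|\,|x|^k/k!$ on $\mathbb R$, and so
$$\|g_k\|_{L^2(J)}\le Cn^{-1/2}+C^k/k!.$$
Expansion in the Legendre polynomials of $J$ gives $|g_k(x)|\le C^k(1+|x|)^k\|g_k\|_{L^2(J)}$. Hence, for a small $c>0$ and all large $k$,
$$|\hat h(x)|\le k^kn^{-1/2}+e^{-k}\qquad\text{for }|x|\le ck.$$
With $k=\lfloor\log n/(4\log\log n)\rfloor$ we get $v_j\le Ce^{-2k}$ for $\xi_j\le ck$. By Remark 2.1, $P_n\le Ck^{-2\alpha}$.

Conversely, choose $h\in\operatorname{span}(\varphi_1,\dots,\varphi_{k+1})$ with $\|h\|=1$ and orthogonal to the polynomials of degree less than $k$. Then
$$\langle\Gamma h,h\rangle\le(k!)^{-2}\int x^{2k}\mu(dx)\le C^kk^{-2k(1-1/r)}.$$
This is at most $1/n$ for $k=\lceil C'\log n/\log\log n\rceil$ with $C'$ large. Consequently $|h|_n^2\le C\|h\|_\gamma^2\le Ck^{2\alpha}\|h\|_\omega^2$, and $2P_n\ge\Delta_n\ge ck^{-2\alpha}$. □

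### A.3 Proof of Theorem 3.1

We condition on $X_1,\dots,X_n$, which determine $(\hat t,\hat\kappa)$. Let $(\cdot,\cdot)_{n,t}$ be the inner product associated with $|\cdot|_{n,t}$. The normal equations give $\tilde\beta_t-\beta=z-u$, where
$$(z,h)_{n,t}=\frac1\sigma\sum_{i=1}^n\varepsilon_i\langle X_i,h\rangle,\qquad(u,h)_{n,t}=\frac t\rho\sum_j\gamma_j[\beta]_j[h]_j.$$
The variable $(z,h)_{n,t}$ is centered, with variance at most $|h|_{n,t}^2$. Hence $\operatorname{Var}[z]_j\le\hat v_j(t)$. For $\beta\in\mathcal F_\gamma^\rho$ we have $|u|_{n,t}^2\le t$, and so $\|u\|_\omega^2\le t\hat\Delta(t)$. Since $1-(1-\kappa b_j)_+\le\kappa b_j$, the shrinkage adds a bias of $\omega$-norm at most $\kappa$. The conditional risk of $\hat\beta$ is therefore at most
$$U(\hat t,\hat\kappa)\le\inf U+1/n.$$

Taking $t=1$ and $\kappa=\sqrt\rho$ shows that always $\inf U\le4\rho$. Now let $t:=\lceil1+256\eta V\rho\sigma^{-2}\delta^{-3}\rceil$. On the event of Lemma A.3 below, $|h|_{n,t}^2\ge(1-\delta)|h|_n^2$ for all $h$. On this event
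$$\inf U\le\big(\sqrt{P_n}+\sqrt{t\Delta_n}\big)^2/(1-\delta).$$
The remaining terms, $1/n$ and $4\rho\exp(-n\delta^4/(2\eta^2))$, are at most $C\Delta_n$ by (2.2). The theorem follows after renaming $\delta$. □

**Technical assertions.** The next lemma is a version of the truncation argument of Koltchinskii and Mendelson (2015).

**Lemma A.3.** *Let $X\in\mathcal X_\eta$ and $\delta\in(0,1)$. With probability at least $1-\exp(-n\delta^4/(2\eta^2))$,*
$$\sum_{i=1}^n\langle X_i,h\rangle^2+256\,\eta V\delta^{-3}\|h\|^2\ge(1-\delta)\,n\langle\Gamma h,h\rangle\qquad\text{for all }h\in L^2[0,1].$$

*Proof.* Put $r^2:=n\delta^3/(256\eta V)$. The inequality is trivial if $\|h\|^2\ge r^2\langle\Gamma h,h\rangle$. By homogeneity it suffices to consider the set $B$ of all $h$ with $\langle\Gamma h,h\rangle=1$ and $\|h\|\le r$.

The function $f(x):=\min(x^2,\eta/\delta)$ is $2\sqrt{\eta/\delta}$-Lipschitz and satisfies $f(x)\ge x^2-\delta x^4/(4\eta)$. Thus $\mathbb Ef(\langle X,h\rangle)\ge1-\delta/4$ on $B$. Let
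$$Z:=\sup_{h\in B}\Big\{\mathbb Ef(\langle X,h\rangle)-\frac1n\sum_{i=1}^nf(\langle X_i,h\rangle)\Big\}.$$
Symmetrization and the contraction principle give $\mathbb EZ\le4\sqrt{\eta/\delta}\,r\sqrt{V/n}=\delta/4$. By the bounded differences inequality, $Z\le3\delta/4$ with the stated probability. Since $x^2\ge f(x)$, the lemma follows. □

### A.4 Proof of Theorem 4.1

By Corollary 3.2 it suffices to bound the maximal risk by $(1+o(1))P_n$. We write $m=m_n$ and take $n$ large. All estimates are uniform in $\beta\in\mathcal F_\gamma^\rho$.

*Step 1: the good events.* Write $e:=\tilde\beta-\beta=z-u$, with $z=\sigma\hat H\sum_i\varepsilon_iX_i$ and $u=\ell\hat H\beta$. Since $\langle\hat H^{-1}u,u\rangle\le\ell\rho$, we have $\|u_I\|_\omega^2\le\ell\rho D_I$.

Given the regressors, $\mathbb E\|z_I\|_\omega^2=\sigma^2s_I^2$. The linear map $(\varepsilon_i)\mapsto z_I$ has norm at most $\sigma\sqrt{D_I}$ with respect to $\|\cdot\|_\omega$. Let $\Omega_1$ be the event on which $\hat\sigma\ge(1-1/(2\ell))\sigma$ and, for all blocks,
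$$\big|\|e_I\|_\omega-\sigma s_I\big|\le\tfrac12\sigma\ell\sqrt{D_I},\qquad|\langle e_I,\beta_I\rangle_\omega|\le\tfrac12\sigma\ell\sqrt{D_I}\,\|\beta_I\|_\omega.\tag{A.12}$$
Gaussian concentration, combined with Anderson's inequality for $\hat\sigma$, gives $\mathbb P(\Omega_1^c)\le Ce^{-c\ell^2}$. The second moment of the squared loss is bounded by a power of $n$, because $\hat H\le\mathrm{Id}$ and the blocks contain $O(n)$ indices. Hence $\Omega_1^c$ contributes $O(n^{-2})$ to the risk. On $\Omega_1$ we have $\|e_I\|_\omega\le\zeta_I$, and so $\|\hat\beta^\circ-\beta\|_\omega^2\le9\rho$ by Lemma A.4 (i).

Let $H:=(n\Gamma+\mathrm{Id})^{-1}$. Let $\Omega_2$ be the event on which
$$\hat H\le(1-\ell^{-1/4})^{-1}H,\qquad\hat\sigma\le(1+1/\ell)\sigma.$$
We claim that $\mathbb P(\Omega_2^c)=O(n^{-2})$. For the first condition apply Lemma A.3 with $\delta=\ell^{-1/4}$. For the second put $\hat V:=n^{-1}\sum_i\|X_i\|^2$. The eigenvalues selected by $\Xi$ are at most $2\hat V$, whence
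$$|\Xi(Y_i)_i|\le\sigma|\Xi(\varepsilon_i)_i|+(2\rho\hat V)^{1/2}.$$
As $\mathbb E\|X\|^4\le\eta V^2$, Chebyshev's inequality gives $\mathbb P(\hat V>\sqrt n)=O(n^{-2})$. Gaussian concentration now proves the claim.

By (2.2), $n^{-2}=o(P_n)$. It thus remains to bound the loss on $\Omega_1\cap\Omega_2$.

*Step 2: regular blocks.* Call $I$ regular if $\ell^3D_I\le s_I^2$. For such a block $\zeta_I=(1+o(1))\sigma s_I$. By (A.12), Lemma A.4 (ii) applies with $\epsilon=O(\ell^{-1/2})$.

Given $\kappa>0$, we use that lemma with $d=\min_{j\in I}(1-\kappa b_j)_+$. Then $1-d\le e^{\alpha/\ell}\kappa b_j$ for all $j\in I$. Moreover $s_I^2\le\sum_{j\in I}\omega_j\langle\hat H\varphi_j,\varphi_j\rangle$. So the regular blocks contribute at most
$$(1+o(1))\Big\{\kappa^2+\sigma^2\sum_j\omega_j\langle H\varphi_j,\varphi_j\rangle(1-\kappa b_j)_+^2\Big\}.$$
By Lemma A.5 the infimum of this bound over $\kappa$ is at most $(1+o(1))P_n$.

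*Step 3: the other coefficients.* If $I$ is not regular, then $\zeta_I^2\le C\ell^3D_I$. If such a block contains a frequency $\xi_j\le m$, then all its frequencies are at most $4m$, and $D_I\le2\Delta_n^\circ(4m)$. There are at most $\ell^2+1$ blocks. By Lemma A.4 (i), those just considered contribute $O(\ell^5\Delta_n^\circ(4m))$.

The remaining blocks, and the indices outside all blocks, involve only $j$ with $1+\xi_j^2>m^2$. By Lemma A.4 (i) they contribute at most $9\rho m^{-2\alpha}$. Both contributions are $o(P_n)$ by Assumption 4.1. □

**Technical assertions.**

**Lemma A.4.** *In a Euclidean space let $y=\theta+e$ with $|e|\le\zeta$, and let $\hat\theta:=(1-\zeta^2/|y|^2)_+\,y$.*

(i) *We have $|\hat\theta-\theta|\le3\min(|\theta|,\zeta)$.*

(ii) *If $|e|^2\ge(1-\epsilon)\zeta^2$ and $|\langle e,\theta\rangle|\le\epsilon\zeta|\theta|$ for some $\epsilon\le1/8$, then*
$$|\hat\theta-\theta|^2\le(1+10\sqrt\epsilon)^2\big\{(1-d)^2|\theta|^2+d^2\zeta^2\big\}\qquad\text{for all }d\in\mathbb R.$$

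*Proof.* Part (i) follows from $|\hat\theta-y|\le\zeta$ and $|\hat\theta|\le2(|y|-\zeta)_+\le2|\theta|$.

For (ii) we may take $\zeta=1$. Put $t:=|\theta|$, $\lambda:=(1-|y|^{-2})_+$ and $\lambda_0:=t^2/(1+t^2)$. The minimum over $d$ of the expression in braces is $\lambda_0$. Expanding the square gives $|\lambda_0y-\theta|^2\le(1+\epsilon)\lambda_0$. It is therefore enough to show
$$|\lambda-\lambda_0|\,|y|\le9\sqrt{\epsilon\lambda_0}.$$
We have $\big||y|^2-1-t^2\big|\le2\epsilon(1+t^2)$. Hence $|\lambda-\lambda_0||y|\le2\epsilon/|y|\le3\epsilon$, which suffices if $t\ge\sqrt\epsilon$. If $t<\sqrt\epsilon$, then $|y|\le2$, and both $\lambda$ and $\lambda_0$ are at most $t^2+2\epsilon t\le3\sqrt\epsilon\,t$. Since $t\le\sqrt{2\lambda_0}$ in this case, the claim follows. □

**Lemma A.5.** *For a stationary regressor satisfying Assumption 4.1,*
$$\inf_{\kappa>0}\Big\{\kappa^2+\sigma^2\sum_j\omega_j\langle H\varphi_j,\varphi_j\rangle(1-\kappa b_j)_+^2\Big\}\le(1+o(1))P_n.$$

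*Proof.* Equip $L^2[0,1]$ with the norm $|h|_\circ^2:=n\langle\Gamma h,h\rangle+\|h\|^2$. The functional $h\mapsto[h]_j$ is represented by $H\varphi_j$, and $|H\varphi_j|_\circ^2=\langle H\varphi_j,\varphi_j\rangle$. Let
$$k:=\lceil p\ell\rceil,\qquad r(x):=\frac1{1+(x/2m)^{2k}}.$$
Let $\Pi$ be the $|\cdot|_\circ$-orthogonal projection onto the space of those $h$ for which $\hat h$ vanishes at the $2k$ poles of $r$. This space has codimension at most $4k$.

Let $h=\Pi h$ with $|h|_\circ\le1$, and put $g:=M_rh$. By Lemma A.1, $|\hat g|\le|\hat h|$ on $\mathbb R$, and so $\langle\Gamma g,g\rangle\le\langle\Gamma h,h\rangle$. Splitting at the frequency $4m$ gives
$$\|g\|_\gamma^2\le(17m^2)^\alpha\Delta_n^\circ(4m)+(17m^2)^p\,2^{-4k}=o(1).$$
Thus $|g|_n^2\le(1+o(1))\sigma^{-2}$. For $\xi_j\le m$ we have $r(\xi_j)\ge1-4^{-k}$. Taking the supremum over $h$, we obtain
$$\sigma^2|\Pi H\varphi_j|_\circ^2\le(1+o(1))\,v_j\qquad\text{uniformly in }\xi_j\le m.$$
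Summation over an orthonormal basis of the kernel of $\Pi$ gives
$$\sum_{\xi_j\le m}\omega_j|(\mathrm{Id}-\Pi)H\varphi_j|_\circ^2\le4k\,\Delta_n^\circ(m)=o(P_n).$$
Finally, restricting the infimum in (2.1) to $\kappa\ge\sqrt\rho\,m^{-\alpha}$ increases it by at most $\rho m^{-2\alpha}=o(P_n)$. For these $\kappa$ only frequencies $\xi_j\le m$ occur in the sum, so the last two displays prove the lemma. □

### A.5 Proof of Corollary 4.2

By (A.10), $\Delta_n^\circ(4m)\le Cm^{(A-1)_+}/n$ for $m\ge1$. For large $n$ take $m_n:=n^{1/(A+2\alpha)}\log n$. Then $m_n\le n$, and $m_n^{-2\alpha}=o(P_n)$ by (2.3). Since $(A-1)_+<A$, the product $m_n^{2\alpha}\Delta_n^\circ(4m_n)$ is bounded by a negative power of $n$. Assumption 4.1 therefore holds, and Theorem 4.1 applies. □
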